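# The Nadaraya–Watson estimator in reversed time for stochastic processes driven by stable Lévy motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stationary, geometrically mixing scalar SDE with Lipschitz drift $b$ and strictly $\alpha$-stable noise, observed at high frequency. We ask what the Nadaraya–Watson drift estimator estimates when the sample is read backwards. Under regularity conditions on the dispersion and the stationary density, the answer is $(\alpha-1)b$ for every $\alpha\in(0,2)$. Under further smoothness and sampling conditions, with linear mean reversion if $\alpha<1$, the reversed estimator is asymptotically normal at the Brownian rate whenever $\alpha>1/2$. For two-sided jumps and coefficients that are regular at infinity, a logarithm appears at $\alpha=1/2$, and below $1/2$ the limit is symmetric $(1+2\alpha)$-stable. For $\alpha\ne1$ this yields a drift estimator that needs no knowledge of the dispersion, the index or the skewness. It converges faster than the forward estimator for $\alpha>1$ and remains consistent for $\alpha<1$.

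## 1. Introduction

Let $X$ be a stationary solution of the scalar stochastic differential equation (SDE)
$$dX_t=b(X_{t-})\,dt+\sigma(X_{t-})\,dZ_t. \tag{1.1}$$
Here $Z$ is a strictly stable Lévy motion: $Z_1\sim S_\alpha(1,\beta,0)$ with $0<\alpha<2$, and $\beta=0$ if $\alpha=1$. The functions $b$ and $\sigma$ are unknown, and $X$ is recorded at the times $t_i=i\Delta$, $0\le i\le n$. With $Y_i=X_{t_{i+1}}-X_{t_i}$, a kernel $K$ and a bandwidth $h$, the Nadaraya–Watson (N-W) estimator of the drift is
$$\hat b_n(x)=\frac{\sum_{i=0}^{n-1}Y_i\,K((X_{t_i}-x)/h)}{\Delta\sum_{i=0}^{n-1}K((X_{t_i}-x)/h)}. \tag{1.2}$$

Long and Qian [13] studied (1.2) as $\Delta\to0$ and $n\Delta h\to\infty$. Under suitable sampling conditions, it has an $\alpha$-stable limit at the rate $(n\Delta h)^{1-1/\alpha}$ for $\alpha>1$, and it is inconsistent for $\alpha\le1$. Song and Lin [17] treated the local linear version. Other work changes the way the increments enter. Mies [15] transforms them before smoothing and obtains an asymptotically normal drift estimator for symmetric jumps. For parametric drifts, Kulyk and Masuda [11] reach the rate $\sqrt n\,\Delta^{1-1/\alpha}$ by least absolute deviations.

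We keep formula (1.2) and apply it to the list $X_{t_n},X_{t_{n-1}},\dots,X_{t_0}$. This gives the *reversed N-W estimator*
$$\check b_n(x)=-\frac{\sum_{i=0}^{n-1}Y_i\,K((X_{t_{i+1}}-x)/h)}{\Delta\sum_{i=0}^{n-1}K((X_{t_{i+1}}-x)/h)}. \tag{1.3}$$
For Brownian noise the two estimators have the same law, because stationary diffusions on the line are reversible. For stable noise they differ in two ways.

First, the target becomes $(\alpha-1)b(x)$. One would expect a nonlocal expression in $\sigma$, $\beta$ and the stationary density $f$, but these all cancel. In particular, with Cauchy noise the reversed process is a local martingale, whatever the drift.

Second, the error has lighter tails. The forward estimator averages jumps that leave $x$, whereas the reversed estimator averages jumps that arrive at $x$. A long arriving jump must start where the process seldom is. For $\alpha>1/2$ this restores a finite variance.

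The closest earlier results concern linear models. Backward regression in stable autoregressions was studied by Cambanis and Fakhre-Zakeri [2], Gouriéroux and Zakoïan [6] and Fries [5]. That literature contains the backward coefficient $\rho^{\alpha-1}$, the martingale property for Cauchy noise, and the existence of conditional moments below order $1+2\alpha$. Fries also computes such moments numerically by N-W smoothing. These results rest on a linear structure that (1.1) lacks.

Time reversal of jump processes is itself classical, as is the form of the reversed jump kernel; see Jacod and Protter [7] and Conforti and Léonard [3]. For isotropic noise with state-independent dispersion, Yoon et al. [18] express a reversed equation and a probability flow through a fractional score. Formally setting their flow to zero suggests the factor $\alpha-1$. The relation between drift and stationary density that we use underlies the work of Eliazar and Klafter [4]. To our knowledge, the drift identity for the general equation (1.1) and the limit theory of (1.3) are new.

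Section 2 states the results, Section 3 gives examples, and Section 4 contains the proofs. We write $\to_P$ and $\Rightarrow$ for convergence in probability and in law.

## 2. Asymptotic properties of the reversed estimator

For $0<p<2$ define $c_p$ by $c_p\int(1-\cos u)|u|^{-1-p}du=1$. The Lévy density of $Z$ is
$$\nu(u)=(c_+1_{\{u>0\}}+c_-1_{\{u<0\}})|u|^{-1-\alpha},\qquad c_\pm=c_\alpha(1\pm\beta).$$
Put $T=n\Delta$ and $N=n\Delta h$. Our basic assumptions are the following.

**(A.1)** The functions $b$ and $\sigma$ are Lipschitz, and $0<\sigma_0\le\sigma\le\sigma_1$. If $\alpha\ge1$, then $\sigma$ also has a Lipschitz derivative.

**(A.2)** The stationary law $\mu$ has a bounded continuous density $f$.

**(A.3)** The strong mixing coefficients of $X$ decay geometrically.

**(A.4)** $K$ is a bounded symmetric probability density supported in $[-1,1]$.

**(A.5)** As $n\to\infty$, we have $h\to0$, $\Delta\to0$, $T\to\infty$ and $N/\log T\to\infty$.

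Compared with [13], we add the boundedness of $f$, the compact support of $K$ and, for $\alpha\ge1$, the condition on $\sigma'$.

Extend $X$ to a stationary process indexed by $\mathbb R$. The *reversed process* is $R_t=X_{(-t)-}$, $t\ge0$, with the usual augmentation of its own filtration. Set
$$a=\sigma^\alpha,\qquad g=af,\qquad \lambda(z,u)=g(z+u)\,\nu(-u).$$

**Theorem 2.1.** *Assume (A.1) and (A.2). The jump measure of $R$ has compensator $f(R_s)^{-1}\lambda(R_s,u)\,du\,ds$. If $\tilde J$ denotes the compensated jump measure, then*
$$R_t=R_0+(\alpha-1)\int_0^tb(R_s)\,ds+M_t,\qquad M_t=\int_0^t\!\!\int u\,\tilde J(ds,du). \tag{2.1}$$
*Moreover, for every $t>0$,*
$$E[X_0-X_t\mid X_t]=(\alpha-1)\,E\Big[\int_0^tb(X_s)\,ds\ \Big|\ X_t\Big], \tag{2.2}$$
*and both conditional expectations converge absolutely almost surely, even when $\alpha\le1$.*

**Theorem 2.2.** *Assume (A.1)–(A.5) and $f(x)>0$. For every $\alpha\in(0,2)$,*
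$$\check b_n(x)\to_P(\alpha-1)\,b(x).$$

For the limit laws we use three more conditions. The last two are needed only when $\alpha<1$.

**(A.6)** The function $b$ is $C^2$ with bounded second derivative, and $f$ is $C^1$ near $x$.

**(A.7)** $\limsup_{|y|\to\infty}b(y)/y<0$.

**(A.8)** As $|y|\to\infty$, we have $b(y)/y\to-\kappa<0$ and $y^{-1}\int_0^ya(z)\,dz\to\bar a$.

Define
$$\Gamma_b(x)=\Big[b'(x)\frac{f'(x)}{f(x)}+\frac{b''(x)}2\Big]\int u^2K(u)\,du,$$
$$v(z)=\int u^2\lambda(z,u)\,du,\qquad c_*=\frac{c_+c_-\,\bar a\,\mu(a)}{\alpha\kappa}.$$

**Theorem 2.3.** *Assume (A.1)–(A.6) and $f(x)>0$. Define a rate $\gamma_n$ and a random variable $S$ in each of the following cases.*

*(i) Suppose that $\alpha\ge1$, or that (A.7) holds together with one of the conditions $\alpha>1/2$, $|\beta|=1$. Then $0<v(x)<\infty$, and we set*
$$\gamma_n=\sqrt N,\qquad S\sim\mathcal N\Big(0,\ v(x)\int K^2\Big).$$

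*(ii) If $\alpha=1/2$, $|\beta|<1$ and (A.8) holds, set*
$$\gamma_n=\sqrt{N/\log N},\qquad S\sim\mathcal N\Big(0,\ c_*\int K^2\Big).$$

*(iii) If $\alpha<1/2$, $|\beta|<1$ and (A.8) holds, set $p=1+2\alpha$ and*
$$\gamma_n=N^{2\alpha/(1+2\alpha)},\qquad Ee^{i\xi S}=\exp\Big(-\frac{c_*}{c_p}|\xi|^p\int K^p\Big).$$

*In each case, if $\gamma_nh^2=O(1)$ and $\gamma_n\Delta\to0$, then*
$$\gamma_n\Big(\check b_n(x)-(\alpha-1)\big[b(x)+h^2\Gamma_b(x)\big]\Big)\Rightarrow \frac{S}{f(x)}. \tag{2.3}$$

The factor $\alpha-1$ can be removed by the familiar device of counting jumps above two thresholds. Fix a smooth $\eta:\mathbb R\to[0,1]$ that vanishes near $0$ and equals $1$ outside a compact set. Put
$$C_{n,j}=\sum_{i=0}^{n-1}1_{\{|X_{t_i}-x|\le1\}}\,\eta(Y_i/j),\qquad \hat\alpha_n=\log_2\frac{C_{n,1}}{C_{n,2}},\qquad \tilde b_n(x)=\frac{\check b_n(x)}{\hat\alpha_n-1}.$$

**Theorem 2.4.** *Under the hypotheses of Theorem 2.3, $\hat\alpha_n-\alpha=O_P(T^{-1/2}+\Delta)$. If $\alpha\ne1$, then*
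$$\gamma_n\big(\tilde b_n(x)-b(x)-h^2\Gamma_b(x)\big)\Rightarrow\frac{S}{(\alpha-1)f(x)}.$$

**Remark 2.5.** (1) In case (i) with $\alpha\neq1$, take $h\asymp T^{-1/5}$ and $\Delta=o(T^{-2/5})$. Then $\tilde b_n(x)$ has error of order $T^{-2/5}$. For $\alpha>1$, balancing bias and fluctuation in [13, Theorem 2.5] gives the forward estimator the slower order $T^{-2(\alpha-1)/(3\alpha-1)}$. We do not claim optimality among all estimators.

(2) In cases (ii) and (iii), $S$ is symmetric even for skewed noise. A long jump into $x$ from above requires a visit far to the right and then a downward jump, and conversely from below. Both contributions carry the factor $c_+c_-$.

(3) For $\alpha=1$, (2.2) reads $E[X_0\mid X_t]=X_t$. The reversed estimator then converges to zero for every drift, and $v\equiv\mu(\sigma)/\pi$.

(4) In case (i), one more integration by parts in Lemma 4.3(a) gives $v'=\alpha(\alpha-1)bf$. This is a stable counterpart of the diffusion identity $(\sigma^2f)'=2bf$ used by Banon [1].

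## 3. Examples

In both examples $\sigma\equiv1$ and the drift is smooth and linearly mean reverting, so geometric mixing follows from standard criteria [9, 14].

**Example 3.1.** Let $b(y)=-\kappa y$. The stationary density $f_0$ is that of $S_\alpha((\alpha\kappa)^{-1/\alpha},\beta,0)$. Theorem 2.1 gives
$$E[X_0\mid X_t]=e^{-(\alpha-1)\kappa t}X_t,$$
which is the known linear formula [5, 6]. For $\alpha=1$ the infinitesimal variance of $R$ is $v(z)/f_0(z)=\kappa z^2+1/\kappa$. This agrees with the quadratic conditional variance found in [6].

**Example 3.2.** Let $|\beta|<1$ and $m>0$, and put
$$f(y)=\frac{f_0(y-m)+f_0(y+m)}2,\qquad b(y)=-\kappa y+\kappa m\,\frac{f_0(y-m)-f_0(y+m)}{f_0(y-m)+f_0(y+m)}.$$
The stationary equation is linear in the pair $(f,bf)$, so $f$ is invariant by Lemma 4.2. Each derivative of $f_0$ is bounded by a multiple of $f_0$. Hence all the assumptions on the model hold, including (A.8).

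For $\alpha=\kappa=1$,
$$b(y)=-y\,\frac{y^2+1-m^2}{y^2+1+m^2}.$$
When $m>1$ this drift has two attracting points, yet the reversed process has no drift at all.

## 4. Proofs

The letter $C$ denotes constants that do not depend on $n$. Let $P_t$ be the transition semigroup of (1.1). Its generator is $L\phi=b\phi'+aA\phi$, where
$$A\phi(y)=\int[\phi(y+u)-\phi(y)-\iota(u)u\phi'(y)]\nu(u)\,du.$$
Here $\iota=0$ for $\alpha<1$, $\iota=1_{[-1,1]}$ for $\alpha=1$, and $\iota=1$ for $\alpha>1$. We write $A^*$ for the generator of $-Z$. Fix a smooth $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$, and put $\chi_k=\chi(\cdot/k)$ for $k\ge1$.

The process $R$ is stationary and Markov, and
$$E[w(R_0)F(R_s)]=\int F\,(P_sw)\,f\,dy. \tag{4.1}$$
We measure the size of its jumps by
$$Q(z,r)=\int\min\Big(\frac{u^2}{r^2},\frac{|u|}r\Big)\lambda(z,u)\,du.$$
Use $\|g\|_\infty<\infty$ on $|u|\le\sqrt r$ and $\|g\|_1<\infty$ on $|u|>\sqrt r$. This gives
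$$\sup_zQ(z,r)\le Cr^{-1-\alpha/2}. \tag{4.2}$$

### 4.1. Preliminary lemmas

The first two lemmas use only (A.1). The others also use (A.2).

**Lemma 4.1.** *Let $V(y)=(1+y^2)^{-(1+\alpha)/2}$. Then $P_tV\le e^{Ct}V$.*

*Proof.* We have $(1+|y|)|V'|+|V''|\le CV$ and
$$\int_{|u|>1}V(y+u)\nu(u)\,du\le C(V*V)(y)\le CV(y).$$
Hence $|LV|\le CV$. Apply Dynkin's formula and Gronwall's inequality. ∎

**Lemma 4.2.** *Let $\pi,\rho$ be finite signed measures with $\pi(L\phi)=\rho(\phi)$ for all $\phi\in C_c^2$. Then, for bounded Borel $w$,*
$$\pi(P_tw)=\pi(w)+\int_0^t\rho(P_sw)\,ds.$$

*Proof.* Let $Z^0$ be $Z$ without its jumps of absolute size greater than $1$. Let $L_0$ be the generator of (1.1) driven by $Z^0$. Then $L=L_0+L_1$, where $L_1$ is bounded in the supremum norm. We first show that $(q-L_0)C_c^2$ is dense in $C_0(\mathbb R)$ for all large $q$.

Mollify $b,\sigma$ at scale $1/m$. The resulting $b_m,\sigma_m$ are within $C/m$ of $b,\sigma$. Their first derivatives are bounded by $C$ and their second derivatives by $Cm$. Let $X^m_t(y)$ solve the equation with these coefficients and noise $Z^0$, and let $L_0^m$ be its generator. This solution is twice differentiable in $y$ (Kunita [12, Section 3]). Gronwall's inequality in the two variational equations gives
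$$E|\partial_yX_t^m|^4\le Ce^{Ct},\qquad E|\partial_y^2X_t^m|^2\le Cm^2e^{Ct},$$
with $C$ independent of $m$ and $y$.

Take $q$ larger than these exponents and $\psi\in C_c^\infty$. The function $\phi_m=\int_0^\infty e^{-qt}E\psi(X_t^m(\cdot))\,dt$ belongs to $C^2\cap C_0$ and satisfies
$$(q-L_0^m)\phi_m=\psi,\qquad\|\phi_m'\|_\infty\le C,\qquad\|\phi_m''\|_\infty\le Cm.$$
The derivative in $s$ of $\phi_m(y+su)-su\phi_m'(y)$ is at most $C\min(|u|,mu^2)$ in absolute value, for $s\in[\sigma_0,\sigma_1]$. Therefore
$$\|(L_0-L_0^m)\phi_m\|_\infty\le\frac Cm+C\int_{|u|\le1}\min\Big(\frac{|u|}m,u^2\Big)\nu(u)\,du\to0.$$
For fixed $m$, we have $L_0(\chi_k\phi_m)-\chi_kL_0\phi_m=b\chi_k'\phi_m+O(1/k)$. This tends to zero uniformly as $k\to\infty$, because $\phi_m\in C_0$ and $|b\chi_k'|\le C1_{\{|y|\ge k\}}$. Density follows.

Now put $U_q=\int_0^\infty e^{-qt}P_t\,dt$ and $\pi_q=\pi-(q\pi-\rho)U_q$. Dynkin's formula gives $U_q(q-L)\phi=\phi$ on $C_c^2$, so $\pi_q((q-L)\phi)=0$. By the maximum principle,
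$$|\pi_q((q-L_0)\phi)|=|\pi_q(L_1\phi)|\le q^{-1}\|L_1\|\,\|\pi_q\|\,\|(q-L_0)\phi\|_\infty.$$
Density forces $\pi_q=0$ for all large $q$. This is the Laplace transform of the asserted identity. The identity follows for bounded continuous $w$, and hence for bounded Borel $w$. ∎

The next lemma is the source of the factor $\alpha-1$. Define
$$D\phi(y)=\int[\phi(y+u)-\iota(u)\phi(y)]\,u\,\nu(u)\,du.$$

**Lemma 4.3.** *(a) For $\phi\in C_c^1$, we have $\int g\,D\phi\,dy=-\alpha\,\mu(b\phi)$.*

*(b) If $f(z_0)=0$, then $\lambda(z_0,u)=0$ for all $u\neq0$.*

*Proof.* (a) Let $\Phi(y)=\int_{-\infty}^y\phi$. Both $\Phi$ and $L\Phi$ are bounded, so $\mu(L\Phi)=0$. Homogeneity gives $(u\nu(u))'=-\alpha\nu(u)$ for $u\ne0$. Integration by parts in $u$ then yields $\alpha A\Phi=D\phi$. The boundary terms at $0$ and $\pm\infty$ vanish, and for $\alpha=1$ those at $\pm1$ cancel by symmetry. Thus $0=\mu(b\phi)+\alpha^{-1}\int gD\phi$.

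(b) Let $\zeta_\varepsilon$ be a smooth mollifier supported in $[-\varepsilon,\varepsilon]$, and let $g_\varepsilon=g*\zeta_\varepsilon$. Taking $\phi=\zeta_\varepsilon(z-\cdot)$ in $\mu(L\phi)=0$ gives
$$A^*g_\varepsilon(z)=\int\frac{b(y)}{a(y)}g(y)\zeta_\varepsilon'(z-y)\,dy.$$
Since $b/a$ is locally Lipschitz, for $z$ near $z_0$ we obtain
$$|A^*g_\varepsilon(z)|\le C|g_\varepsilon'(z)|+C\sup_{|y-z|\le\varepsilon}g(y). \tag{4.3}$$

Let $\vartheta(z)=(z-z_0)^2/(1+(z-z_0)^2)$. For small $\varepsilon$, the function $g_\varepsilon+\vartheta$ has a global minimum point $z_\varepsilon$, and $z_\varepsilon\to z_0$. Then $g_\varepsilon'(z_\varepsilon)=-\vartheta'(z_\varepsilon)\to0$, so $A^*g_\varepsilon(z_\varepsilon)\to0$ by (4.3). The integrand defining $A^*(g_\varepsilon+\vartheta)(z_\varepsilon)$ is nonnegative. By Fatou's lemma,
$$\int(g+\vartheta)(z_0-u)\nu(u)\,du\le A^*\vartheta(z_0)=\int\vartheta(z_0-u)\nu(u)\,du<\infty.$$
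Hence $\int g(z_0-u)\nu(u)\,du=0$, and (b) follows by continuity. ∎

We next control $R$ during one sampling interval, with no relation imposed between $h$ and $\Delta$. Call $W$ a *weight* if $W\equiv1$, or if $\alpha<1$ and
$$W(z)=1+\ell(1+|z|),$$
where $\ell:[0,\infty)\to[0,\infty)$ is concave and nondecreasing with $\int_1^\infty\ell(u)u^{-1-\alpha}du\le1$. Put $w_h=1_{[x-h,x+h]}$.

**Lemma 4.4.** *Let $0<2h\le\delta\le1$ and $0\le s\le1$. With constants that do not depend on the weight $W$,*
$$E\Big[w_h(R_0)\frac{W(R_s)}{f(R_s)}\Big]\le Ch,\qquad E\Big[w_h(R_0)\frac{W(R_s)}{f(R_s)}1_{\{|R_s-x|>\delta\}}\Big]\le C_\delta\,hs.$$

*Proof.* Concavity gives
$$(1+|z|)|W'(z)|\le W(z),\qquad W(z+u)\le W(z)+\ell(|u|),\qquad W(z)\le C(1+|z|),$$
where $\ell=0$ if $W\equiv1$. Also $\int WV<\infty$.

Let $\omega:\mathbb R\to[0,1]$ be smooth and equal to $1$ outside a compact set. Put $F=\chi_k\omega W$. For $\phi\in C_c^2$ we have $\int FL\phi=\int\phi L^*F$, where
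$$L^*F=-(bF)'+A^*(aF)$$
is integrable. We claim that $|L^*F|\le C_\omega W$ almost everywhere, uniformly in $k$.

For the first term this follows from $|F|+(1+|z|)|F'|\le C_\omega W$. Consider the second term when $\alpha<1$. The Lipschitz constant of $aF$ on $[z-1,z+1]$ is at most $C_\omega W(z)$, which controls jumps of size at most $1$. The integral condition on $\ell$ controls the larger jumps. When $\alpha\ge1$, we have $W=1$, and $aF$ and its first two derivatives are uniformly essentially bounded by (A.1). This proves the claim.

Apply Lemma 4.2 with $\pi=F\,dy$ and $\rho=L^*F\,dy$, and let $k\to\infty$:
$$\int\omega WP_sw_h\le\int\omega Ww_h+C_\omega\int_0^s\!\!\int WP_tw_h\,dy\,dt. \tag{4.4}$$
The inner integral is bounded on $0\le t\le1$ by Lemma 4.1. With $\omega=1$, Gronwall's inequality gives $\int WP_sw_h\le Ch$.

Now choose $\omega=0$ on $[x-\delta/2,x+\delta/2]$ and $\omega=1$ outside $[x-\delta,x+\delta]$. Then (4.4) gives $\int\omega WP_sw_h\le C_\delta hs$. Both assertions follow from (4.1). ∎

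**Lemma 4.5.** *Assume also (A.3) and (A.5). For bounded Borel $F$ supported in $[-1,1]$ and large $n$,*
$$\operatorname{Var}\Big(\frac1{nh}\sum_{i=0}^{n-1}F\Big(\frac{R_{t_i}-x}h\Big)\Big)\le C\|F\|_\infty^2\frac{\log(1/h)}N.$$
*For fixed $F$, this average converges in probability to $f(x)\int F$.*

*Proof.* The covariance of two summands at lag $j$ is at most $C\|F\|_\infty^2\min(h,e^{-cj\Delta})$ in absolute value. This follows from the boundedness of $f$ and the covariance inequality for strong mixing. The sum of these minima over $j\ge0$ is $O(h\log(1/h)/\Delta)$, which proves the bound. It tends to zero because $1/h\le T$ once $N\ge1$. The mean is $\int F(u)f(x+hu)\,du$. ∎

Tail asymptotics for Lévy-driven equations go back at least to [16]. We need them for the density.

**Lemma 4.6.** *Let $\alpha<1$. Then*
$$\alpha b(z)f(z)=\int u\lambda(z,u)\,du=-\int(z-y)\nu(z-y)g(y)\,dy. \tag{4.5}$$
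*Under (A.7), $f\le CV$. Under (A.8), $|z|^{1+\alpha}f(z)\to c_\pm\mu(a)/(\alpha\kappa)$ as $z\to\pm\infty$.*

*Proof.* Lemma 4.3(a) and Fubini's theorem give (4.5) almost everywhere. Both sides are continuous, since $g\in L^1\cap L^\infty$ and $u\nu(u)\in L^1+L^\infty$.

Split the last integral at $|y-z|=|z|/2$. Under (A.7), for large $|z|$,
$$f(z)\le C|z|^{-1-\alpha}+C|z|^{-\alpha}\sup_{|y|\ge|z|/2}f(y).$$
Starting from the boundedness of $f$, finitely many iterations give $f\le CV$.

The region $|y-z|\le|z|/2$ therefore contributes $O(|z|^{-2\alpha})$ to (4.5). Dominated convergence on its complement gives $|z|^\alpha\alpha b(z)f(z)\to\mp c_\pm\mu(a)$ as $z\to\pm\infty$. The last assertion follows. ∎

### 4.2. Proof of Theorem 2.1

For $\psi\in C_c^2$ define
$$G\psi(z)=(\alpha-1)b(z)f(z)\psi'(z)+\int[\psi(z+u)-\psi(z)-u\psi'(z)]\lambda(z,u)\,du.$$
This function is bounded by (4.2), and it is $O(|z|^{-1-\alpha})$ at infinity. Hence it is integrable.

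Multiply the integral term by $\phi(z)$, where $\phi\in C_c^2$, and integrate in $z$. Substituting $y=z+u$ and changing the sign of $u$, we get
$$\int g(y)\int\phi(y+u)\big[\psi(y)-\psi(y+u)+u\psi'(y+u)\big]\nu(u)\,du\,dy.$$
The inner integral equals $\psi A\phi-A(\psi\phi)+D(\psi'\phi)$ at $y$. By $\mu(L(\psi\phi))=0$ and Lemma 4.3(a), the whole expression equals
$$\int g\psi A\phi+\mu(b(\psi\phi)')-\alpha\mu(b\psi'\phi)=\mu(\psi L\phi)-(\alpha-1)\mu(b\psi'\phi).$$
We have proved that
$$\mu(\psi L\phi)=\int\phi\,G\psi\,dz. \tag{4.6}$$

By Lemma 4.3(b), $G\psi$ vanishes wherever $f$ does. Define $\check L\psi=G\psi/f$, with the value $0$ on $\{f=0\}$. Apply Lemma 4.2 to $\pi=\psi\mu$ and $\rho=(\check L\psi)\mu$. By (4.1),
$$E\Big[w(R_0)\Big(\psi(R_t)-\psi(R_0)-\int_0^t\check L\psi(R_s)\,ds\Big)\Big]=0$$
for bounded $w$. Stationarity and the Markov property show that the process in parentheses is a martingale.

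By (4.2),
$$E\int_0^t1_{\{|R_s|\le j\}}\frac{Q(R_s,1)}{f(R_s)}\,ds\le Cjt.$$
Paths are locally bounded, so $\int_0^tQ(R_s,1)/f(R_s)\,ds$ is almost surely finite. Stop when this integral or $|R|$ exceeds $j$. For a bounded $\psi\in C^2$, apply the martingale property to $\chi_k\psi$ and let $k\to\infty$. Dominated convergence shows that $\psi(R_t)-\int_0^t\check L\psi(R_s)\,ds$ is a local martingale.

This martingale problem characterizes the semimartingale characteristics [8, Theorem II.2.42]. Thus $R$ has the stated jump compensator and no continuous martingale part. The compensator integrates $u^2\wedge|u|$ over bounded time intervals. Hence $R$ is special, with canonical decomposition (2.1).

For a predictable function $U(s,u)$ on $[0,t]\times\mathbb R$, put
$$\epsilon(U)=E\int_0^t\!\!\int(U^2\wedge|U|)\frac{\lambda(R_s,u)}{f(R_s)}\,du\,ds.$$
Use Doob's inequality where $|U|\le1$ and total variation where $|U|>1$. This gives
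$$E\sup_{s\le t}\Big|\int_0^s\!\!\int U\,d\tilde J\Big|\le2\epsilon(U)^{1/2}+2\epsilon(U). \tag{4.7}$$

Let $w$ be bounded with compact support. By (4.1), (4.2) and Lemma 4.1, $\epsilon(w(R_0)u)$ is finite, and
$$\sup_{s\le t}E\big[|w(R_0)|\,|R_s|\big]<\infty. \tag{4.8}$$
So every term of (2.1) is integrable after multiplication by $w(R_0)$, and $E[w(R_0)M_t]=0$. Shifting time by $t$ gives (2.2). ∎

### 4.3. Proof of Theorem 2.2

The reversed sample has the law of $(R_{t_0},\dots,R_{t_n})$, so we may compute $\check b_n$ from $R$. For $s\in(t_i,t_{i+1}]$, put $\underline s=t_i$ and $H_s=K((R_{\underline s}-x)/h)$. By Lemma 4.5,
$$\check f_n:=\frac1N\int_0^TH_s\,ds\to_Pf(x).$$
Theorem 2.1 gives
$$\check f_n\big(\check b_n(x)-(\alpha-1)b(x)\big)=(\alpha-1)(I_1+I_2)+I_3, \tag{4.9}$$
where
$$I_1=\frac1N\int_0^TH_s\big(b(R_{\underline s})-b(x)\big)ds,\qquad I_2=\frac1N\int_0^TH_s\big(b(R_s)-b(R_{\underline s})\big)ds,$$
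$$I_3=\frac1N\int_0^TH_s\,dM_s.$$

The Lipschitz condition gives $|I_1|\le Ch\check f_n\to_P0$.

For $I_2$, apply (4.7) conditionally on $\{w_h(R_0)=1\}$. This event is known at time $0$ and has probability of exact order $h$. Lemma 4.4 and (4.2) give $E[w_h(R_0)|M_s|]\le Ch\sqrt s$ for $s\le1$. By (2.1), (4.8) and Gronwall's inequality,
$$E\big[w_h(R_0)|R_s-R_0|\big]\le Ch\sqrt s. \tag{4.10}$$
Hence $E|I_2|\le C\sqrt\Delta\to0$.

For $I_3$, note that any $U$ on $[0,T]\times\mathbb R$ with $|U(s,u)|\le Cw_h(R_{\underline s})|u|/r$ satisfies
$$\epsilon(U)\le Cn\int_0^\Delta E\Big[w_h(R_0)\frac{Q(R_s,r)}{f(R_s)}\Big]ds. \tag{4.11}$$
Take $U=H_su/N$ and $r=N$. By (4.2) and Lemma 4.4, $\epsilon(U)\le CN^{-\alpha/2}$. Thus $I_3\to_P0$ by (4.7), and the theorem follows from (4.9). ∎

### 4.4. Proof of Theorem 2.3

Put $r=r_n=N/\gamma_n$, so that $r\ge\sqrt N$ for large $n$. Let $e(t)=e^{it}-1-it$ and
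$$\Theta(z,\xi)=\int e(\xi u)\lambda(z,u)\,du.$$
In cases (i), (ii) and (iii), respectively, set
$$(p,\theta(z))=(2,\ v(z)/2),\qquad(2,\ c_*/2),\qquad(1+2\alpha,\ c_*/c_p).$$
We prove four claims.

**Claim 1.** There are weights $W_n$ such that $NQ(R_s,r)\le CW_n(R_s)$ for $s\le1$, almost surely on $\{|R_0-x|\le1\}$.

**Claim 2.** The function $\theta$ is finite and continuous, and $N\Theta(z,\xi/r)\to-\theta(z)|\xi|^p$ locally uniformly in $(z,\xi)$.

**Claim 3.** $\gamma_nI_3\Rightarrow S$.

**Claim 4.** $\gamma_n\big(I_1-h^2f(x)\Gamma_b(x)\big)\to_P0$ and $\gamma_nI_2\to_P0$.

Since $\check f_n\to_Pf(x)$ and $\gamma_nh^2=O(1)$, Claims 3 and 4 and (4.9) give (2.3). The inequality $v(x)>0$ follows from $f(x)>0$ and continuity.

*Proof of Claim 1.* If $\alpha\ge1$, then $NQ(z,r)\le v(z)\le C(\|g\|_\infty+\|g\|_1)$, so we take $W_n=1$.

Let $\alpha<1$ and $|\beta|<1$. Define
$$d(r)=\int_1^\infty(u\wedge r)^{1-\alpha}u^{-1-\alpha}du,\qquad\ell(u)=\frac{(u\wedge r)^{1-\alpha}}{d(r)},$$
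and let $W_n$ be the associated weight. Subadditivity and $f\le CV$ give
$$r^2Q(z,r)\le C\int(|y-z|\wedge r)^{1-\alpha}f(y)\,dy\le C\big(d(r)+(|z|\wedge r)^{1-\alpha}\big)\le Cd(r)W_n(z).$$
The order of $d(r)$ is $1$, $\log r$ or $r^{1-2\alpha}$, according as $\alpha>1/2$, $\alpha=1/2$ or $\alpha<1/2$. In each case $Nd(r)/r^2$ is bounded.

Finally let $\alpha<1$ and $\beta=1$; the case $\beta=-1$ is symmetric. Then $\lambda(z,u)=0$ for $u>0$, so $bf\le0$ by (4.5). By (A.7), $f$ vanishes on a half-line $(-\infty,y_0]$. Thus $v$ is locally bounded. Since $Z$ is increasing,
$$y_0\le R_s\le R_0+\int_0^s|b(R_t)|\,dt.$$
By Gronwall's inequality, $R_s$ stays in a fixed compact set for $s\le1$ on $\{|R_0-x|\le1\}$. Again $W_n=1$ suffices.

*Proof of Claim 2.* It suffices to prove convergence along arbitrary sequences $z_n\to z$, $\xi_n\to\xi$. This also gives the continuity of the limit.

In case (i), $r^2e(\xi_nu/r)\to-\xi^2u^2/2$, with modulus at most $Cu^2$. On $|u|\le1$, use dominated convergence and the continuity of $g$. On $|u|>1$, substitute $y=z_n+u$. The integrand is then dominated by $Cg(y)(1+|y|)^{(1-\alpha)_+}$. This is integrable if $\alpha\ge1$, and by Lemma 4.6 also if $1/2<\alpha<1$. If $\alpha<1$ and $|\beta|=1$, only a bounded set of $y$ contributes. The limit is $-\xi^2v(z)/2$, and it is finite.

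In cases (ii) and (iii), Lemma 4.6 shows that
$$m(z,u)=|u|^{2+2\alpha}f(z+u)\nu(-u)$$
is bounded and tends to $c_*/\bar a$ as $u\to\pm\infty$. Both statements hold uniformly for bounded $z$.

In case (iii), $N=r^p$. The substitution $u=rs$ gives
$$N\Theta(z_n,\xi_n/r)=\int a(z_n+rs)\,\big[e(\xi_ns)\,m(z_n,rs)\,|s|^{-1-p}\big]ds.$$
The bracket converges in $L^1$, because $1<p<2$. By (A.8), $a(z_n+r\,\cdot)\to\bar a$ weak-$*$ in $L^\infty$, as one checks on indicators of intervals. The limit is
$$c_*\int e(\xi s)|s|^{-1-p}ds=-\frac{c_*}{c_p}|\xi|^p.$$

In case (ii), $\lambda(z_n,u)\le C|u|^{-3}$. Use Taylor's formula on $|u|\le r$ and $|e(t)|\le2|t|$ elsewhere:
$$N\Theta(z_n,\xi_n/r)=-\frac{\xi_n^2}{2\log N}\int_{|u|\le r}u^2\lambda(z_n,u)\,du+O\Big(\frac1{\log N}\Big).$$
Integration by parts and (A.8) give $\int_1^ra(z_n\pm u)\,du/u\sim\bar a\log r$. The integral in the display is therefore asymptotic to $2c_*\log r\sim c_*\log N$.

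*Proof of Claim 3.* Fix $\xi$ and define
$$S_t^n=\frac1r\int_0^tH_s\,dM_s,\qquad\Psi_t=\int_0^t\frac{\Theta(R_s,\xi H_s/r)}{f(R_s)}\,ds.$$
Then $\gamma_nI_3=S_T^n$. Consider
$$\mathcal D_s=\frac{N\Theta(R_s,\xi H_s/r)}{f(R_s)}+\frac{\theta(x)|\xi|^pH_s^p}{f(x)}.$$
This vanishes unless $w_h(R_{\underline s})=1$. If $|R_s-x|\le\delta$, Claim 2 gives $|\mathcal D_s|\le\varepsilon(\delta)+o(1)$, where $\varepsilon(\delta)\to0$ as $\delta\to0$. In all cases $|\mathcal D_s|\le CW_n(R_s)/f(R_s)$, by Claim 1, the bound $|e(t)|\le2(t^2\wedge|t|)$ and the boundedness of $f$. Lemma 4.4 therefore gives
$$\frac1NE\int_0^T|\mathcal D_s|\,ds\le C\varepsilon(\delta)+o(1)+C_\delta\Delta.$$
Let $n\to\infty$ and then $\delta\to0$. By Lemma 4.5, $N^{-1}\int_0^TH_s^p\,ds\to_Pf(x)\int K^p$. Hence
$$\Psi_T\to_P-c,\qquad c=\theta(x)|\xi|^p\int K^p.$$

By Itô's formula, $\exp(i\xi S_t^n-\Psi_t)$ is a local martingale. The process $-\operatorname{Re}\Psi$ is continuous and nondecreasing. Let $\tau$ be the minimum of $T$ and the time at which it reaches $c+1$. The stopped local martingale is bounded, so
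$$E\exp(i\xi S_\tau^n-\Psi_\tau)=1.$$
Since $P(\tau=T)\to1$, bounded convergence yields $Ee^{i\xi S_T^n}\to e^{-c}=Ee^{i\xi S}$.

*Proof of Claim 4.* Taylor's formula and the symmetry of $K$ give
$$EI_1=\int K(u)\big(b(x+hu)-b(x)\big)f(x+hu)\,du=h^2f(x)\Gamma_b(x)+o(h^2).$$
By Lemma 4.5 and $\gamma_n^2\le N$, we have $\operatorname{Var}(\gamma_nI_1)\le Ch^2\log(1/h)\to0$. This proves the first assertion.

For the second, Itô's formula gives
$$b(R_s)-b(R_{\underline s})=\int_{\underline s}^s\check Lb(R_t)\,dt+\int_{\underline s}^s\!\int\big(b(R_{t-}+u)-b(R_{t-})\big)\tilde J(dt,du).$$
By (A.1), (A.6) and (4.2), $|\check Lb(z)|\le C(1+|z|)+C/f(z)$. Then (4.10) and Lemma 4.4 give $E[w_h(R_0)|\check Lb(R_t)|]\le Ch$ for $t\le1$. So the first term contributes $O_P(\gamma_n\Delta)=o_P(1)$ to $\gamma_nI_2$.

After integration by parts on each sampling interval, the second term contributes $\Delta\int_0^T\!\int U\,d\tilde J$, where
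$$U(t,u)=\frac{\underline t+\Delta-t}{\Delta}\,H_t\,\frac{b(R_{t-}+u)-b(R_{t-})}r.$$
By (4.11), Claim 1 and Lemma 4.4, $\epsilon(U)\le C$. This contribution is $O_P(\Delta)$ by (4.7). ∎

### 4.5. Proof of Theorem 2.4

Here we work in forward time. For $|y-x|\le1$ and $j\in\{1,2\}$, put $\phi_y=\eta((\cdot-y)/j)$ and $\psi_y=L\phi_y$. By scaling,
$$\psi_y(y)=j^{-\alpha}a(y)\int\eta\nu,\qquad\int\eta\nu>0.$$
Since $\phi_y-1\in C_c^\infty$, the function $\psi_y$ is Lipschitz with $|\psi_y|+|\psi_y'|\le CV$. If $\alpha\ge1$, its derivative is also Lipschitz, by (A.1) and (A.6). These bounds are uniform in $y$.

Thus $L$ applied to mollifications of $\psi_y$ is uniformly bounded, and Dynkin's formula gives $\|P_s\psi_y-\psi_y\|_\infty\le Cs$. It follows that
$$P_\Delta\phi_y(y)=\Delta\,j^{-\alpha}a(y)\int\eta\nu+O(\Delta^2).$$
Subtracting conditional means from the summands of $C_{n,j}$ gives martingale differences, each of variance $O(\Delta)$. Hence
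$$\frac{C_{n,j}}T=j^{-\alpha}\Big(\int\eta\nu\Big)\frac1n\sum_{i=0}^{n-1}a(X_{t_i})1_{\{|X_{t_i}-x|\le1\}}+O_P(T^{-1/2}+\Delta).$$
The average does not depend on $j$. By (A.3) and $f(x)>0$, it converges in probability to a positive constant. Taking the ratio gives $\hat\alpha_n-\alpha=O_P(T^{-1/2}+\Delta)$.

Finally, $\gamma_n(T^{-1/2}+\Delta)\le\sqrt h+\gamma_n\Delta\to0$. For $\alpha\ne1$ we therefore have
$$\tilde b_n(x)=\frac{\check b_n(x)}{\alpha-1}+o_P(\gamma_n^{-1}),$$
and Theorem 2.3 completes the proof. ∎
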